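\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}

\begin{document}
\begin{frontmatter}

\title{A Converse of the Projection Lemma and the Limits of Gain Elimination in Distributionally Robust Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

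\begin{abstract}
The Projection Lemma and its triangular version remove a matrix variable from a linear matrix inequality (LMI). This paper proves the converse. A variable ranging over a linear subspace can be eliminated for all data, leaving finitely many strict LMIs or even strict polynomial inequalities, if and only if the subspace is block triangular in suitable coordinates. This condition can be checked in polynomial time. In finite-horizon distributionally robust regret-optimal control with affine output feedback, the same criterion holds for every individual plant with independent inputs and a positive definite state cost. We then quantify the obstruction for gains whose blocks lie in a fixed subspace that is not centralised. For any horizon $T\geq2$, size $d$ and number $\ell$ of auxiliary variables, there is a time-coupled, ill-conditioned cost for which every such LMI description is conservative by a factor of order at least $T/((\ell+1)^4\log^2(dT))$. A factor linear in $T$ is always achievable with polynomial size and no auxiliary variables.
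\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}
The elimination of controller parameters is a basic step in synthesis by linear matrix inequalities (LMIs). The Projection Lemma replaces an LMI in an unstructured matrix variable by two LMIs in the remaining data, and it underlies the LMI solution of the $H_\infty$ problem \citep{GA94,IS94}. \citet{Sch95} extends it to block triangular variables, which leads to an exact solution of $H_\infty$ synthesis for nested systems \citep{Sch13}. Many controller constraints of interest are linear but not triangular. Examples are decentralisation, delayed information sharing, finite memory and time invariance.

Elimination has recently been applied to distributionally robust regret-optimal (DRRO) control, in which the worst-case expected regret over a Wasserstein ball is minimised \citep{TYB23,HKH23,KHMH24}. On a horizon of length $T$, this problem is a semidefinite program (SDP) whose feedback gain has of the order of $T^2$ entries. \citet{YS25} use the triangular structure imposed by causality to replace this gain by $T+1$ LMIs, with a view to distributed and scalable computation. This raises two questions. For which controller structures does such a reduction exist, by any method? If it does not exist, can it be recovered by accepting some conservatism or by keeping a few variables?

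Earlier converse results mostly concern one particular test, namely positivity on certain subspaces. For sparsity patterns, its exactness is governed by chordality \citep{GJSW84}. Exactness of the related distance formula of \citet{Arv75} is studied by \citet{DL06}. The failure of one test does not exclude another. For sparsity patterns, the absence of any exact LMI test that is affine in all the data can be deduced by combining \citep{Tan17}, \citep{DPW15} and \citep{RG95}. This is the closest earlier result known to us. It does not cover general subspaces, auxiliary variables or approximation. Other limitations of structured synthesis are irrational optimal controllers \citep{Meg13} and obstructions to convexification \citep{Obs27}. The sets considered here are already projections of small LMI sets, so lower bounds on SDP extension complexity \citep{LRS15} do not apply to them either.

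\textit{Summary of contributions:} We first classify the linear structures that admit a Projection Lemma (Theorem~\ref{thm:converse}). They are exactly the subspaces that are block triangular after a change of input and output coordinates, so the result of \citet{Sch95} extends to no other linear structure. Equivalently, the subspace is quadratically invariant under the transpose of every element of its own orthogonal complement. We next show that this criterion decides exact gain elimination in DRRO control for each fixed plant with independent inputs and a positive definite state cost (Theorem~\ref{thm:exact}). Finally, for gains whose blocks lie in a fixed subspace, we prove a dichotomy in the horizon (Theorem~\ref{thm:main}). A centralised subspace allows exact elimination. For any other subspace, the best worst-case loss of an elimination of polynomial size, without auxiliary variables, is of order $T$ up to a factor $\log^2T$. This lower bound uses a specially constructed cost that couples different times. For exact descriptions it holds for every positive definite cost, and shows that polynomial size requires nearly $T^{1/4}$ auxiliary variables.

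\textit{Notation:} The symmetric $n\times n$ matrices are denoted by $\Sset^n$, and $\He(X):=X+X^\top$. Orthogonality of matrices refers to $\langle X,Y\rangle:=\Tr(X^\top Y)$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\|x\|_P^2:=x^\top Px$. For subspaces $\Ucal$ and $\Wcal$, we write $\Ucal\otimes\Wcal$ for the span of all $uw^\top$ with $u\in\Ucal$ and $w\in\Wcal$. For a matrix subspace $\Kcal$, we set $\Kcal v:=\{Kv\,|\,K\in\Kcal\}$ and call $U^\top\Kcal V$ a \emph{compression} of $\Kcal$. Logarithms are natural, and $*$ marks a block determined by symmetry.

\section{PROBLEM FORMULATION}

\subsection{System Description}
We adopt the setting of \citet{YS25}. The plant is
\[
x_{t+1}=Ax_t+Bu_t+w_t,\quad y_t=Hx_t+v_t,
\]
with $x_t\in\R^{n_x}$, $u_t\in\R^{n_u}$, $y_t\in\R^{n_y}$ and $t=0,\ldots,T-1$. Stacking the signals, with $w:=\col(x_0,w_0,\ldots,w_{T-1})$, gives $x=Fu+Gw$ and $y=Cx+v$. Here $G$ is invertible, and $F$ has full column rank if $B$ does. Let $N_u:=Tn_u$ and $N_y:=Tn_y$, and let $n$ be the dimension of $\xi:=\col(w,v)$.

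\subsection{Controller Parameterisation}
The input is $u=K\eta+g$, where $\eta:=CGw+v$ is the purified output. The gain $K$ lies in a given subspace $\Kcal\subseteq\R^{N_u\times N_y}$ of block lower triangular matrices. In particular, a subspace $\Scal\subseteq\R^{n_u\times n_y}$ defines
\[
\Kcal_\Scal:=\{K\,|\,K_{t,s}\in\Scal\text{ if }s\leq t,\ K_{t,s}=0\text{ if }s>t\}.
\]
We call $\Scal$ \emph{centralised} if $\Scal=\Ucal\otimes\Wcal$ for some subspaces $\Ucal$ and $\Wcal$. Every input direction in use may then depend on every measurement in use.

\subsection{Control Problem}
The cost is $\|x\|^2_{J_x}+\|u\|^2_{J_u}$, where $J_x\succeq0$ and $J_u\succ0$ act on whole trajectories. Define $D:=J_u+F^\top J_xF$,
\[
K^\star:=-D^{-1}F^\top J_xG,\quad N(K):=(KCG-K^\star\ \ K),
\]
and suppose $K^\star\neq0$. The regret against the clairvoyant input $K^\star w$ equals $\|N(K)\xi+g\|_D^2$. DRRO control minimises its worst-case expectation over a 2-Wasserstein ball of radius $r>0$. The centre of the ball is an absolutely continuous distribution with covariance $\Sigma_0=\Lambda\Lambda^\top$.

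\citet{YS25} reformulate this problem as an SDP in variables $(K,\gamma,X)$. Their derivation holds for each fixed $K$, and hence for every $\Kcal$. After the substitution $X=\Lambda^\top(\gamma I+Z)\Lambda$ and a congruence transformation, the SDP reads
\begin{equation}\label{eq:sdp}
\inf\{\gamma r^2+\Tr(\Sigma_0Z)\,|\,(\gamma,Z)\in\Fcal\},
\end{equation}
where $\Fcal\subseteq\R\times\Sset^n$ is the set of pairs for which
\begin{equation}\label{eq:lmi}
\begin{pmatrix}Z&0&*\\0&\gamma I&*\\N(K)&N(K)&D^{-1}\end{pmatrix}\succ0
\quad\text{for some }K\in\Kcal.
\end{equation}
The set $\Fcal$ does not depend on the ambiguity set. For $\kappa\geq1$, Schur complements show that $(\gamma,Z)\in\kappa\Fcal$ if and only if $\gamma>0$, $Z\succ0$, and some $K\in\Kcal$ satisfies
\begin{equation}\label{eq:kappaF}
\kappa N(K)^\top DN(K)\prec(Z^{-1}+\gamma^{-1}I)^{-1}.
\end{equation}

\begin{defn}\label{def:elim}
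A \emph{$(d,\ell,\kappa)$-elimination} is an affine map $\Phi:\R\times\Sset^n\times\R^\ell\to\Sset^d$ such that
\[
\kappa\Fcal\subseteq\{(\gamma,Z)\,|\,\Phi(\gamma,Z,z)\succ0\text{ for some }z\in\R^\ell\}\subseteq\Fcal.
\]
\end{defn}

Several LMIs count as one block diagonal LMI. The coefficients of $\Phi$ may depend in any way on the plant, the cost and $\Kcal$. Using $\Phi$ in \eqref{eq:sdp} overestimates the optimal regret by at most the \emph{loss} $\kappa$, for every $r$ and $\Sigma_0$. The reduction of \citet{YS25} has $\ell=0$ and $\kappa=1$.

\section{CONVERSE OF THE PROJECTION LEMMA}
In this section, $\Kcal\subseteq\R^{N_u\times N_y}$ is an arbitrary subspace.

\subsection{Triangular Subspaces}
\begin{defn}
The subspace $\Kcal$ is \emph{triangular} if it equals $\sum_{j=1}^p\Ucal_j\otimes\Wcal_j$ for some subspaces $\Ucal_1\supseteq\cdots\supseteq\Ucal_p$ and $\Wcal_1\subseteq\cdots\subseteq\Wcal_p$.
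\end{defn}

In bases adapted to the two chains, a triangular subspace is given by a sparsity pattern whose column supports are totally ordered by inclusion. We use two consequences:
\begin{itemize}
\item[(T1)] Compressions of triangular subspaces are triangular.
\item[(T2)] If $\Kcal$ is triangular and $Mv\in\Kcal v$ for all $v$, then $M\in\Kcal$.
\end{itemize}
The first is immediate from the definition. For the second, take $v$ to be the unit vectors in adapted coordinates.

The following result is due to \citet{Sch95} and appears in this form in \citep[Appendix A]{Sch13}. The case $p=1$ is the Projection Lemma.

\begin{lem}\label{lem:scherer}
Let $P$ be symmetric, and let $U_j,V_j$, $j=1,\ldots,p$, satisfy $\ker U_1\subseteq\cdots\subseteq\ker U_p$. Set $V_0:=0$ and $U_{p+1}:=0$. There exist $Y_j$ with $P+\sum_j\He(U_j^\top Y_jV_j)\succ0$ if and only if $P$ is positive definite on $\ker V_0\cap\cdots\cap\ker V_{j-1}\cap\ker U_j$ for $j=1,\ldots,p+1$.
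\end{lem}

We next show that all other subspaces share a single obstruction.

\begin{lem}\label{lem:obstruction}
If $\Kcal$ is not triangular, there exist $\nu\geq2$, matrices $U$ and $V$ with $\nu$ independent columns, and $K_0\in\Kcal$ such that
\begin{equation}\label{eq:obstruction}
\begin{aligned}
&\Tr(U^\top KV)=0\quad\text{for all }K\in\Kcal,\\
&U^\top K_0V=\diag(1-\nu,1,\ldots,1).
\end{aligned}
\end{equation}
\end{lem}
\begin{pf}
A similarity transformation can be absorbed into $U$ and $V$, so it suffices to obtain the second identity up to similarity. That identity also forces $U$ and $V$ to have independent columns.

Suppose first that, for some $v_1$ and $v_2$, neither of $\Kcal v_1$ and $\Kcal v_2$ contains the other. Choose $u_1$ orthogonal to $\Kcal v_1$ but not to $\Kcal v_2$, and $u_2$ orthogonal to $\Kcal v_2$ but not to $\Kcal v_1$. Let $U:=(u_1\ u_2)$ and $V:=(v_1\ v_2)$. Then $U^\top KV$ has zero diagonal, and each off-diagonal entry is a nonzero linear functional on $\Kcal$. Both functionals are nonzero at some $K_0$, and we rescale $u_1$ and $u_2$ so that both values are one. The eigenvalues of $U^\top K_0V$ are then $\pm1$, which gives \eqref{eq:obstruction} with $\nu=2$.

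Otherwise, the subspaces $\Kcal v$ form a chain $\{0\}=\Acal_0\subset\cdots\subset\Acal_p$. Define the subspaces $\Vcal_j:=\{v\,|\,\Kcal v\subseteq\Acal_j\}$ and
\[
\hat\Kcal:=\{M\,|\,M\Vcal_j\subseteq\Acal_j\ \forall j\}=\sum_{j=1}^p\Acal_j\otimes\Vcal_{j-1}^\perp.
\]
This subspace is triangular and therefore strictly contains $\Kcal$. Since $\hat\Kcal v=\Kcal v$ for all $v$, every rank-one matrix orthogonal to $\Kcal$ is orthogonal to $\hat\Kcal$. Hence the least rank $\nu$ of a matrix in $\Kcal^\perp\setminus\hat\Kcal^\perp$ is at least two. Write a matrix of this rank as $UV^\top$, where $U$ and $V$ have $\nu$ columns, and set $\Lcal:=U^\top\Kcal V$ and $\hat\Lcal:=U^\top\hat\Kcal V$. From $\langle E,U^\top KV\rangle=\langle UEV^\top,K\rangle$ and the minimality of $\nu$, we obtain:
\begin{itemize}
\item[(a)] $I$ is orthogonal to $\Lcal$ but not to $\hat\Lcal$;
\item[(b)] a singular matrix orthogonal to $\Lcal$ is orthogonal to $\hat\Lcal$.
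\end{itemize}

We claim that $x\in\Lcal x$ for every $x\in\R^\nu$. If not, there is $u$ orthogonal to $\Lcal x$ with $u^\top x=1$. Then $ux^\top$ and $I-ux^\top$ are singular and orthogonal to $\Lcal$. By (b), their sum $I$ is orthogonal to $\hat\Lcal$, contradicting (a). The claim, together with (T1) and (T2), yields $I\in\hat\Lcal$.

Let $e_1$ be the first unit vector. Any matrix orthogonal to $\Lcal+\{e_1b^\top|\,b\in\R^\nu\}$ has a zero first row. By (b), it is orthogonal to $\hat\Lcal$, and thus to $I$. Consequently $I+e_1b^\top\in\Lcal$ for some $b$. This matrix has zero trace by (a), so $b^\top e_1=-\nu$. It is therefore diagonalisable with eigenvalues $1-\nu,1,\ldots,1$.
\end{pf}

\subsection{Characterisation of Eliminable Structures}
Define the open convex cone
\[
\Ccal:=\Bigl\{P\in\Sset^{N_u+N_y}\Bigm|\exists K\in\Kcal:\ P+\begin{pmatrix}0&K\\K^\top&0\end{pmatrix}\succ0\Bigr\}.
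\]

\begin{thm}\label{thm:converse}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $\Kcal$ is triangular.
\item[(ii)] For all $U$ and $V$ of compatible sizes, there is an affine symmetric matrix-valued map $\Phi$ such that, for every symmetric $P$, the inequality $P+\He(U^\top KV)\succ0$ has a solution $K\in\Kcal$ if and only if $\Phi(P)\succ0$.
\item[(iii)] $\Ccal=\{P\,|\,f_1(P)>0,\ldots,f_q(P)>0\}$ for some polynomials $f_1,\ldots,f_q$.
\item[(iv)] $KY^\top K\in\Kcal$ for all $K\in\Kcal$ and $Y\in\Kcal^\perp$.
\end{itemize}
\end{thm}
\begin{pf}
(i)$\Rightarrow$(ii). Let $L_j$ and $R_j$ be basis matrices of $\Ucal_j$ and $\Wcal_j$. The elements of $\Kcal$ are the sums $\sum_jL_jY_jR_j^\top$ with $Y_j$ unstructured. Apply Lemma~\ref{lem:scherer} with $U_j=L_j^\top U$ and $V_j=R_j^\top V$.

(ii)$\Rightarrow$(iii). Take $U=(I\ 0)$, $V=(0\ I)$ and the leading principal minors of $\Phi(P)$.

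(iii)$\Rightarrow$(i). Suppose $\Kcal$ is not triangular, and take $U$, $V$ and $K_0$ from Lemma~\ref{lem:obstruction}. Let $E(s):=\diag(s,1,\ldots,1)$, and let $P(s)$ be the orthogonal projector whose kernel is the range of $\col(U,VE(s))$. As $U$ has independent columns, $P(s)$ is rational in $s$ and has no real poles. It lies in the closure of $\Ccal$ because it is positive semidefinite.

If a symmetric matrix is positive definite on $\ker P(s)$, then adding a small positive multiple of it to $P(s)$ gives a positive definite matrix. Hence $P(s)\in\Ccal$ if and only if
\begin{equation}\label{eq:homogeneous}
\He\bigl(U^\top KVE(s)\bigr)\succ0\quad\text{for some }K\in\Kcal.
\end{equation}
For $s>0$, this fails: the inner product of the left-hand side with $E(s)^{-1}\succ0$ is $2\Tr(U^\top KV)=0$. For $s=-1$, it holds with $K=K_0$.

Thus $P(s)$ lies on the boundary of $\Ccal$ for $s\in(0,1]$, and $\prod_if_i(P(s))$ vanishes there. This rational function must then vanish at $s=-1$, contradicting $P(-1)\in\Ccal$.

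(i)$\Rightarrow$(iv). Statement (iv) is invariant under invertible changes of coordinates on both sides. We may therefore assume that $\Kcal$ is a sparsity pattern with nested column supports $I_b$. A nonzero term $K_{ac}Y_{ec}K_{eb}$ of $(KY^\top K)_{ab}$ requires $a\in I_c$ and $e\in I_b\setminus I_c$. Then $I_c\subseteq I_b$, and so $a\in I_b$.

(iv)$\Rightarrow$(i). If $\Kcal$ is not triangular, \eqref{eq:obstruction} gives $Y:=UV^\top\in\Kcal^\perp$ and $\langle Y,K_0Y^\top K_0\rangle=\Tr((U^\top K_0V)^2)=\nu(\nu-1)\neq0$.
\end{pf}

Continuing a boundary arc into the interior is a classical device in real algebraic geometry \citep{ABR96,HV07}. Lemma~\ref{lem:obstruction} provides such an arc for every nontriangular subspace.

\begin{rem}
Statement (iv) says that $\Kcal$ is quadratically invariant, in the sense of \citet{RL06}, under $Y^\top$ for all $Y\in\Kcal^\perp$. It suffices to check $K_aY_c^\top K_b+K_bY_c^\top K_a\in\Kcal$ for bases $(K_a)$ of $\Kcal$ and $(Y_c)$ of $\Kcal^\perp$. For rational data, this takes polynomial time.
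\end{rem}

\section{SMALL LMIs WITH FEW AUXILIARY VARIABLES}
The preceding argument is sensitive to approximation and to auxiliary variables. This section develops an obstruction that tolerates both.

Fix positive integers $k$ and $m$. Throughout, $i\in\{1,\ldots,k\}$, $j\in\{1,\ldots,m\}$ and $\sigma\in\{1,\ldots,m\}^k$.

\subsection{An Entropy Estimate}
Let $\Hcal:=\bigoplus_\sigma\R^d$, let $Q_\sigma$ be the projector onto summand $\sigma$, and set $Q_{ij}:=\sum_{\sigma:\,\sigma_i=j}Q_\sigma$.

A \emph{density} is a positive semidefinite matrix $\rho$ of unit trace. Its entropy is $S(\rho):=-\Tr(\rho\log\rho)$. Consider a density $\bigoplus_\sigma\rho_\sigma$, and write $\rho_{ij}:=\sum_{\sigma:\,\sigma_i=j}\rho_\sigma$ and $\bar\rho:=\sum_\sigma\rho_\sigma$. Strong subadditivity \citep{LR73} states that conditional entropy is subadditive, which here means
\begin{equation}\label{eq:ssa}
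\sum_i\Bigl[S\bigl(\textstyle\bigoplus_j\rho_{ij}\bigr)-S(\bar\rho)\Bigr]\geq S\bigl(\bigoplus_\sigma\rho_\sigma\bigr)-S(\bar\rho).
\end{equation}

The next lemma adapts the principle that a $d$-dimensional system carries at most $\log d$ units of information about $\sigma$. This principle is behind the random access code bound of \citet{Nay99}, and entropy is also central to the SDP lower bounds of \citet{LRS15}.

\begin{lem}\label{lem:flat}
Let $\rho$ be a density on $\Hcal$ of rank at most $d$, and let $\mu_\sigma:=\Tr(Q_\sigma\rho)$. There are orthogonal projectors $\Pi_i$ with $\Pi_iQ_{ij}\Pi_i=\Pi_i/m$ for all $i,j$ and
\[
\sum_i\Tr\bigl((I-\Pi_i)\rho\bigr)\leq\log\Bigl(dm^k\sum_\sigma\mu_\sigma^2\Bigr).
\]
\end{lem}
\begin{pf}
Write $\rho=WW^\top$, where $W$ has $d$ columns, and set $\rho_\sigma:=W^\top Q_\sigma W$. Fix $i$. The polar decomposition gives $Q_{ij}W=O_j\rho_{ij}^{1/2}$, where $O_j$ is an isometry from $\R^d$ into the range of $Q_{ij}$. Then $O:=m^{-1/2}\sum_jO_j$ is an isometry with $O^\top Q_{ij}O=I/m$. Define $\Pi_i:=OO^\top$.

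Let $\alpha:=\bigoplus_j\rho_{ij}$ and $\beta:=\bigoplus_j\bar\rho/m$. By the Cauchy--Schwarz inequality,
\[
\Tr(\Pi_i\rho)^{1/2}=\|O^\top W\|_F\geq\langle O^\top W,\bar\rho^{1/2}\rangle=\Tr(\alpha^{1/2}\beta^{1/2}).
\]
In terms of eigenpairs $(\alpha_a,x_a)$ and $(\beta_b,y_b)$, the last trace is the mean of $(\beta_b/\alpha_a)^{1/2}$ under the probabilities $\alpha_a(x_a^\top y_b)^2$. By Jensen's inequality, it is at least $e^{-\Delta_i/2}$, where
\[
\Delta_i:=\Tr\bigl(\alpha(\log\alpha-\log\beta)\bigr)=\log m+S(\bar\rho)-S(\alpha).
\]
Hence $\Tr((I-\Pi_i)\rho)\leq1-e^{-\Delta_i}\leq\Delta_i$. Now sum over $i$ and use \eqref{eq:ssa}, $S(\bar\rho)\leq\log d$, and
\[
S\bigl(\textstyle\bigoplus_\sigma\rho_\sigma\bigr)\geq-\sum_\sigma\mu_\sigma\log\mu_\sigma\geq-\log\sum_\sigma\mu_\sigma^2.
\]
\end{pf}

\subsection{Points That a Small LMI Cannot Exclude}
Let $\one_i\in\R^{k\times m}$ have ones in row $i$ and zeros elsewhere, and let $\one:=\sum_i\one_i$. With $\varepsilon:=17/(km)$, define $a^\sigma\in\R^{k\times m}$ by
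\[
a^\sigma_{ij}:=\varepsilon\ \text{ if }j=\sigma_i,\qquad a^\sigma_{ij}:=m\varepsilon\ \text{ otherwise}.
\]
A convex set containing every $\one_i$ contains $\one/k$. A small LMI must also accept a point with a much smaller entry in every row.

\begin{thm}\label{thm:small}
Let $\Phi:\R^{k\times m}\times\R^\ell\to\Sset^d$ be affine, and let $\Gcal:=\{a\,|\,\exists z:\Phi(a,z)\succ0\}$. Suppose that $a\in\Gcal$ whenever $a\geq\one_i$ entrywise for some $i$, and that
\begin{equation}\label{eq:klarge}
k\geq128(\ell+1)^2\log(dkm).
\end{equation}
Then $a^\sigma\in\Gcal$ for some $\sigma$.
\end{thm}
\begin{pf}
Suppose that no $a^\sigma$ lies in $\Gcal$.

\emph{Step 1: certificates.} Separating the affine space $\Phi(a^\sigma,\R^\ell)$ from the positive definite cone gives a nonzero $X_\sigma\succeq0$ such that $h^\sigma(a):=\langle X_\sigma,\Phi(a,z)\rangle$ is independent of $z$ and $h^\sigma(a^\sigma)\leq0$. The function $h^\sigma$ is positive on $\Gcal$, so its linear coefficients are nonnegative and not all zero. Since $a^\sigma$ has positive entries, the constant term is negative. After scaling,
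\begin{equation}\label{eq:h}
h^\sigma(a)=\sum_{i,j}h^\sigma_{ij}a_{ij}-1,\qquad\sum_{i,j}h^\sigma_{ij}a^\sigma_{ij}\leq1.
\end{equation}
In particular, $0<h^\sigma(\one)\leq\sum_{i,j}h^\sigma_{ij}\leq1/\varepsilon$.

Let $\lambda:=km^2$, and let $e_{ij}$ be the unit matrices in $\R^{k\times m}$. Choose $z_{ij}$ and $z_i$ such that
\[
M_{ij}:=\lambda^{-1}\Phi(\one+\lambda e_{ij},z_{ij})\succ0,\quad L_i:=\Phi(\one_i,z_i)\succ0.
\]
Set $M_i:=\sum_jM_{ij}$ and $E_i:=M_i-L_i$. Up to a linear combination of the coefficient matrices of $z$, each $E_i$ equals $(m/\lambda)\Phi(\one,0)-\Phi(0,0)$. Thus the $E_i$ span a space of dimension at most $\ell+1$. From
\begin{equation}\label{eq:XM}
\langle X_\sigma,M_{ij}\rangle=h^\sigma_{ij}+h^\sigma(\one)/\lambda
\end{equation}
we obtain
\begin{equation}\label{eq:XE}
\langle X_\sigma,E_i\rangle\geq1,\qquad\langle X_\sigma,L_i\rangle\leq\langle X_\sigma,M_i\rangle\leq2/\varepsilon.
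\end{equation}

\emph{Step 2: a density of low rank.} Let $W:=m^{-k/2}\col_\sigma(X_\sigma^{1/2})$, and write $\hat Y:=WYW^\top$ for $Y\in\Sset^d$. Then $\Tr(Q_\sigma\hat Y)=m^{-k}\langle X_\sigma,Y\rangle$, so that $\|\hat E_i\|_1\geq\Tr\hat E_i\geq1$. Put $\bar E_i:=\hat E_i/\|\hat E_i\|_1$.

Among the $\bar E_i$, choose a basis $(\bar E_s)_{s\in\mathcal I}$ of their span with maximal volume, and let $p:=|\mathcal I|\leq\ell+1$. By Cramer's rule, every $\bar E_i$ has coefficients in $[-1,1]$ in this basis. Define
\[
\rho:=\frac1p\sum_{s\in\mathcal I}|\bar E_s|,\qquad\text{where }|Y|:=(Y^2)^{1/2}.
\]
This is a density whose range lies in the range of $W$. Let $\Pi_0$ be the projector onto the latter.

By \eqref{eq:XE}, $\|\hat M_i\|\leq\Tr\hat M_i\leq2/\varepsilon$, and hence
\[
\|Q_\sigma\hat M_i\|_F^2\leq\|\hat M_i\|\Tr(Q_\sigma\hat M_i)\leq4\varepsilon^{-2}m^{-k}.
\]
The same bound holds for $\hat L_i$. Therefore
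\[
\Tr(Q_\sigma|\bar E_s|)\leq\|Q_\sigma\bar E_s\|_F\|Q_\sigma\Pi_0\|_F\leq\frac{4\|Q_\sigma\Pi_0\|_F}{\varepsilon m^{k/2}}.
\]
Since $\sum_\sigma\|Q_\sigma\Pi_0\|_F^2\leq d$, we have $m^k\sum_\sigma\mu_\sigma^2\leq16d/\varepsilon^2$. Lemma~\ref{lem:flat} yields projectors $\Pi_i$ for which $\delta_i:=\Tr((I-\Pi_i)\rho)$ satisfies
\begin{equation}\label{eq:delta}
\sum_i\delta_i\leq2\log(4d/\varepsilon)\leq2\log(dkm).
\end{equation}

\emph{Step 3: a lower bound.} The Cauchy--Schwarz inequality gives
\[
\|(I-\Pi_i)\bar E_i\|_1\leq\sum_{s\in\mathcal I}\bigl\|(I-\Pi_i)|\bar E_s|^{1/2}\bigr\|_F\leq p\sqrt{\delta_i},
\]
and so $\|\bar E_i-\Pi_i\bar E_i\Pi_i\|_1\leq2p\sqrt{\delta_i}$.

Let $\Tr_+Y:=\max\{\langle Y,O\rangle\,|\,0\preceq O\preceq I\}$ be the sum of the positive eigenvalues of $Y$. This function is nonnegative, monotone and 1-Lipschitz in the trace norm. Moreover, $\Tr_+\bar E_i\geq1/2$, since $\bar E_i$ has unit trace norm and positive trace. From $\hat M_i\succeq\hat E_i$ and $\|\hat E_i\|_1\geq1$, it follows that
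\[
\Tr(\Pi_i\hat M_i)\geq\Tr_+(\Pi_i\bar E_i\Pi_i)\geq\tfrac12-2p\sqrt{\delta_i}.
\]
Summing, and using \eqref{eq:delta} and \eqref{eq:klarge}, we get
\begin{equation}\label{eq:lower}
\sum_i\Tr(\Pi_i\hat M_i)\geq\frac k2-2p\sqrt{2k\log(dkm)}\geq\frac k4.
\end{equation}

\emph{Step 4: an upper bound.} We have $\|\Pi_iQ_{ij}\|^2=1/m$. Splitting $\hat M_{ij}^{1/2}$ by means of $Q_{ij}$ and $I-Q_{ij}$ thus gives
\begin{align*}
\Tr(\Pi_i\hat M_{ij})&\leq\tfrac2m\Tr(Q_{ij}\hat M_{ij})+2\Tr\bigl((I-Q_{ij})\hat M_{ij}\bigr)\\
&=\frac{2}{m\varepsilon}\,m^{-k}\sum_\sigma a^\sigma_{ij}\langle X_\sigma,M_{ij}\rangle.
\end{align*}
By \eqref{eq:h} and \eqref{eq:XM},
\[
\sum_{i,j}a^\sigma_{ij}\langle X_\sigma,M_{ij}\rangle\leq1+\frac{km\cdot m\varepsilon}{\varepsilon\lambda}=2.
\]
Hence $\sum_i\Tr(\Pi_i\hat M_i)\leq4/(m\varepsilon)=4k/17$, which contradicts \eqref{eq:lower}.
\end{pf}

\section{DISTRIBUTIONALLY ROBUST REGRET-OPTIMAL CONTROL}
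In \eqref{eq:lmi}, only $(\gamma,Z)$ varies and the plant is fixed. Elimination might therefore be easier than in Theorem~\ref{thm:converse}. We show that it is not, and then turn to approximate and partial elimination.

\subsection{Exact Elimination of the Gain}
\begin{ass}\label{ass:plant}
The matrix $B$ has full column rank, and $J_x\succ0$.
\end{ass}

Under this assumption, $K^\star$ has full row rank. Partition $P\in\Sset^{N_u+N_y}$ into blocks $P_{11}$, $P_{12}$ and $P_{22}$. If $P_{11}\prec D^{-1}$, define $R(P)\in\Sset^n$ by
\[
\|\xi\|^2_{R(P)}:=\|K^\star w+P_{12}\eta\|^2_{(D^{-1}-P_{11})^{-1}}+\|\eta\|^2_{P_{22}}+\|\tilde w\|^2,
\]
where $\tilde w$ is the orthogonal projection of $w$ onto $\ker K^\star$.

\begin{lem}\label{lem:embed}
Let Assumption~\ref{ass:plant} hold, and let $P_{11}\prec D^{-1}$, $P_{22}\succ0$ and $\kappa\geq1$. Then $R(P)\succ0$, and $\kappa N(K)^\top DN(K)\prec R(P)$ holds if and only if
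\[
\begin{pmatrix}D^{-1}-\kappa(D^{-1}-P_{11})&P_{12}+K\\ *&P_{22}/\kappa\end{pmatrix}\succ0.
\]
\end{lem}
\begin{pf}
Let $\zeta:=K^\star w+P_{12}\eta$. The map $\xi\mapsto(\zeta,\eta,\tilde w)$ is a linear bijection onto $\R^{N_u}\times\R^{N_y}\times\ker K^\star$. In these coordinates, $R(P)$ is block diagonal and positive definite, and $N(K)\xi=(P_{12}+K)\eta-\zeta$. By Schur complements, both inequalities are equivalent to
\[
\kappa(D^{-1}-P_{11})+\kappa(P_{12}+K)P_{22}^{-1}(P_{12}+K)^\top\prec D^{-1}.
\]
\end{pf}

\begin{thm}\label{thm:exact}
Let Assumption~\ref{ass:plant} hold. A $(d,0,1)$-elimination exists for some $d$ if and only if $\Kcal$ is triangular. Otherwise, $\Fcal$ is not the solution set of any finite system of strict polynomial inequalities.
\end{thm}
\begin{pf}
If $\Kcal$ is triangular, apply Theorem~\ref{thm:converse}(ii) to \eqref{eq:lmi}. Otherwise, take the curve $P(s)$, $s\in[-1,1]$, from the proof of that theorem, scaled so that $P_{11}(s)\prec D^{-1}$. Since $U$ has independent columns, $\ker P(s)$ contains no nonzero vector of the form $\col(0,y)$. Hence $P_{22}(s)\succ0$. Fix $\gamma>\max_s\|R(P(s))\|$ and define the rational curve
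\[
Z(s):=\bigl(R(P(s))^{-1}-\gamma^{-1}I\bigr)^{-1}.
\]
By \eqref{eq:kappaF} and Lemma~\ref{lem:embed}, $(\gamma,Z(s))\in\Fcal$ if and only if $P(s)\in\Ccal$. Applying the same construction to $P(s)+\delta I$ and letting $\delta\downarrow0$ shows that $(\gamma,Z(s))$ lies in the closure of $\Fcal$. This point is thus on the boundary for $s\in(0,1]$ and in $\Fcal$ for $s=-1$. As before, this excludes a description by finitely many strict polynomial inequalities.
\end{pf}

\subsection{Approximate and Partial Elimination of the Gain}
We now let $\Kcal=\Kcal_\Scal$. Two lemmas place the configuration of Theorem~\ref{thm:small} inside $\Ccal$.

\begin{lem}\label{lem:blocks}
Suppose $\Scal$ is not centralised, and let $1\leq h\leq T/2$ be an integer. There exist $\nu\geq2$ and matrices $U$ and $V$ of full column rank with the following properties.
\begin{itemize}
\item[(a)] For $K\in\Kcal_\Scal$, $U^\top KV$ is a $\nu\times\nu$ array of lower triangular $h\times h$ blocks $Y_{\alpha\beta}$, and $\sum_\alpha Y_{\alpha\alpha}=0$.
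\item[(b)] For every lower triangular $Y\in\R^{h\times h}$, the matrix $\diag((1-\nu)Y,Y,\ldots,Y)$ lies in $U^\top\Kcal_\Scal V$.
\end{itemize}
\end{lem}
\begin{pf}
If $\Scal$ is not triangular, keep the first $h$ time steps, compress each block $K_{t,s}$ by the matrices that Lemma~\ref{lem:obstruction} provides for $\Scal$, and reorder rows and columns.

If $\Scal$ is triangular, its pattern in adapted coordinates has two different nonempty column supports. We can thus select two inputs and two measurements such that the only forbidden link is from measurement 2 to input 1. Keep input 1 and measurement 1 at times $h,\ldots,2h-1$, and keep input 2 and measurement 2 at times $0,\ldots,h-1$. One off-diagonal block then vanishes by the pattern and the other by causality. The compression consists of all $\diag(Y_1,Y_2)$ with $Y_1$ and $Y_2$ lower triangular. After reordering, this is $\Kcal_{\Scal'}$ on horizon $h$, where $\Scal'$ is the space of diagonal $2\times2$ matrices. As $\Scal'$ violates Theorem~\ref{thm:converse}(iv), the first case applies to it.
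\end{pf}

\begin{lem}\label{lem:gadget}
Suppose $\Scal$ is not centralised, $k(m+1)\leq T/2$, and $1\leq\kappa<m/(306k)$. There is an affine map $a\mapsto P(a)$ on $\R^{k\times m}$ such that $P_{11}\succ0$ and $P_{12}$ are constant, $P_{22}(a)$ is nondecreasing in each entry of $a$ and positive definite for $a\geq0$, and the following hold.
\begin{itemize}
\item[(a)] For each $i$, some $K\in\Kcal_\Scal$ satisfies
\[
\begin{pmatrix}P_{11}/2&P_{12}+K\\ *&P_{22}(\one_i)/\kappa\end{pmatrix}\succ0.
\]
\item[(b)] $P(a^\sigma)\notin\Ccal$ for every $\sigma$.
\end{itemize}
\end{lem}
\begin{pf}
Apply Lemma~\ref{lem:blocks} with $h=k(m+1)$. Label the $h$ positions by pairs $(i,j)$ in lexicographic order, now allowing $j=0$. We construct weights that force $Y_{11}$ to be nearly diagonal, with nearly equal entries in each group $i$.

\emph{Step 1: weights.} Let $\tau,\theta>1$, and let $\Delta\in\R^{(m+1)\times(m+1)}$ have ones on the diagonal, minus ones on the subdiagonal and zeros elsewhere. Using the Kronecker product, set
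\[
\Gamma:=I_k\otimes\bigl(\diag(1,\tau,\ldots,\tau^m)\Delta\bigr),\quad\Theta:=\diag(\theta,\ldots,\theta^h).
\]
Let $J$ have the column $\sum_ie_{(i,0)}$, labelled $0$, and the columns $e_{(i,j)}$ with $j\geq1$, labelled $(i,j)$. Define
\[
\Psi(Y):=J^\top\Gamma Y\Gamma^{-1}J-2e_0e_0^\top.
\]
For $Y=\diag(y_{ij})$, direct multiplication gives
\begin{equation}\label{eq:Psi}
\begin{gathered}
\Psi_{00}=\sum_iy_{i0}-2,\qquad\Psi_{(i,j),(i,j)}=y_{ij},\\
\Psi_{(i,j),0}=\tau^j(y_{ij}-y_{i,j-1}).
\end{gathered}
\end{equation}
If $y_{ij}$ is independent of $j$, then $Y$ commutes with $\Gamma$ and $\Psi(Y)$ is diagonal. Using $\nu$ diagonal blocks, let
\begin{align*}
\Omega&:=\diag(J^\top\Gamma,\theta^{-1/2}\Theta,\ldots,\theta^{-1/2}\Theta)\,U^\top,\\
\Xi&:=V\diag(\Gamma^{-1}J,\Theta^{-1},\ldots,\Theta^{-1}).
\end{align*}
These matrices have full row rank and full column rank, respectively. We can therefore choose $P_{12}$ with $\Omega P_{12}\Xi=\diag(-2e_0e_0^\top,0)$. Finally, for $a\geq0$, let
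\begin{gather*}
\omega_{ij}(a):=\frac1{2k^2}+9\kappa a_{ij},\quad W(a):=\diag\bigl(1,(\omega_{ij}(a))_{i,j},I\bigr),\\
M(K,a):=\Omega(P_{12}+K)\Xi\,W(a)^{-1/2}.
\end{gather*}
The first diagonal block of $M(K,a)$ is $\Psi(Y_{11})$ with column $(i,j)$ divided by $\omega_{ij}(a)^{1/2}$. The remaining diagonal blocks are $\theta^{-1/2}\Theta Y_{\alpha\alpha}\Theta^{-1}$.

\emph{Step 2: the points $\one_i$.} By Lemma~\ref{lem:blocks}(b), choose $K$ with $U^\top KV$ diagonal, $Y_{11}$ equal to $2$ on group $i$ and zero elsewhere, and $Y_{\alpha\alpha}=Y_{11}/(1-\nu)$ for $\alpha\geq2$. Then $M(K,\one_i)$ is diagonal. For $\theta\geq9\kappa$,
\begin{equation}\label{eq:yes}
\|M(K,\one_i)\|^2\leq\frac4{9\kappa}<\frac1{2\kappa}.
\end{equation}

\emph{Step 3: the points $a^\sigma$.} The assumption on $\kappa$ gives
\[
\omega:=\omega_{i\sigma_i}(a^\sigma)=\frac1{2k^2}+\frac{153\kappa}{km}<\frac1{k^2}.
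\]
Hence we can fix $\delta>0$ small and $\tau$ large such that
\begin{equation}\label{eq:choice}
(1+\delta)\bigl(k\sqrt\omega+km/\tau\bigr)<1-\delta.
\end{equation}
We claim that, for all sufficiently large $\theta$,
\begin{equation}\label{eq:no}
\|M(K,a^\sigma)\|\geq1\quad\text{for all }K\in\Kcal_\Scal\text{ and all }\sigma.
\end{equation}
Suppose the norm is less than one. Then all off-diagonal entries of the lower triangular blocks $Y_{\alpha\alpha}$, $\alpha\geq2$, are at most $\theta^{-1/2}$ in modulus. By Lemma~\ref{lem:blocks}(a), those of $Y_{11}$ are at most $\nu\theta^{-1/2}$. For large $\theta$, replacing $Y_{11}$ by its diagonal $\diag(y_{ij})$ therefore changes the first block of $M(K,a^\sigma)$ by at most $\delta$ in norm, uniformly in $K$ and $\sigma$. From \eqref{eq:Psi}, we obtain
\begin{gather*}
\sum_iy_{i0}\geq1-\delta,\qquad|y_{i\sigma_i}|\leq(1+\delta)\sqrt\omega,\\
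|y_{ij}-y_{i,j-1}|\leq(1+\delta)/\tau.
\end{gather*}
These inequalities contradict \eqref{eq:choice}, which proves \eqref{eq:no}.

\emph{Step 4: regularisation.} Let $\Xi^+$ be the pseudoinverse of $\Xi$, and let $\Pi:=I-\Xi\Xi^+$. For $\epsilon>0$, set
\[
P_{11}:=(\Omega^\top\Omega+\epsilon I)^{-1},\quad P_{22}(a):=(\Xi^+)^\top W(a)\Xi^++\epsilon^{-1}\Pi.
\]
Then $P_{22}(a)^{-1}=\Xi W(a)^{-1}\Xi^\top+\epsilon\Pi$. Thus the norm of $P_{11}^{-1/2}(P_{12}+K)P_{22}(a)^{-1/2}$ is at least $\|M(K,a)\|$, and tends to it as $\epsilon\downarrow0$ for fixed $K$ and $a$. For small $\epsilon$, \eqref{eq:yes} gives (a) and \eqref{eq:no} gives (b).
\end{pf}

The dichotomy in the horizon can now be proved.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for every plant whose matrix $B$ has full column rank, every subspace $\Scal$, every $T\geq2$, and $\Kcal=\Kcal_\Scal$.
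\begin{itemize}
\item[(i)] If $\Scal$ is centralised, there is a $(d,0,1)$-elimination with $d\leq(T+1)(2n+N_u)$.
\item[(ii)] There is always a $(d,0,Tn_u)$-elimination with $d\leq4nN_u+2$.
\item[(iii)] If $\Scal$ is not centralised, $d\geq1$, $\ell\geq0$, and
\begin{equation}\label{eq:tradeoff}
1\leq\kappa<\frac{c\,T}{(\ell+1)^4\log^2(dT)},
\end{equation}
then there are weights $J_x,J_u\succ0$ for which no $(d,\ell,\kappa)$-elimination exists. If $\kappa=1$, this is the case for all weights $J_x,J_u\succ0$.
\end{itemize}
\end{thm}
\begin{pf}
(i) The subspace $\Kcal_\Scal$ is triangular with $p=T$, so Lemma~\ref{lem:scherer} applies to \eqref{eq:lmi}. This is the argument of \citet{YS25}.

(ii) A pair with $\gamma>0$ and $Z\succ0$ lies in $\Fcal$ if and only if the $N_u\times N_u$ matrix
\[
D^{1/2}N(K)(Z^{-1}+\gamma^{-1}I)N(K)^\top D^{1/2}
\]
has largest eigenvalue below one for some $K$. Requiring its trace to be below one defines a set between $N_u\Fcal$ and $\Fcal$. With $b(K):=\operatorname{vec}(N(K)^\top D^{1/2})$, the trace condition is
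\[
\begin{pmatrix}I_{N_u}\otimes Z&0&b(K)\\0&\gamma I&b(K)\\ *&*&1\end{pmatrix}\succ0.
\]
The coordinates of $K$ in a basis of $\Kcal$ enter this LMI as one unstructured column vector. Lemma~\ref{lem:scherer} with $p=1$ removes them and leaves two LMIs of size at most $2nN_u+1$.

(iii) Let $c:=1/(1224\cdot130^2)$ and
\[
k:=\lceil128(\ell+1)^2\log(dT)\rceil,\qquad m:=\lfloor T/(2k)\rfloor-1.
\]
Since $k\leq130(\ell+1)^2\log(dT)$, \eqref{eq:tradeoff} implies $1\leq\kappa<T/(1224k^2)$. In particular $T\geq8k$, so that $m\geq T/(4k)$ and $\kappa<m/(306k)$. Also $k(m+1)\leq T/2$, and \eqref{eq:klarge} holds. Take $P(a)$ from Lemma~\ref{lem:gadget}.

If $\kappa=1$ and the weights are given, multiply $P(a)$ by a small positive constant so that $P_{11}\prec D^{-1}$. This preserves Lemma~\ref{lem:gadget}, because $\Kcal$ is a subspace. Otherwise, choose $D$ by $D^{-1}=(1+\frac1{2\kappa})P_{11}$, and realise it with $J_x=\epsilon I$ and $J_u=D-\epsilon F^\top F\succ0$ for small $\epsilon>0$. In both cases,
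\[
P_{11}\prec D^{-1},\qquad D^{-1}-\kappa(D^{-1}-P_{11})\succeq P_{11}/2.
\]

The map $Z(a):=R(P(a))$ is affine and nondecreasing. By Lemmas~\ref{lem:embed} and \ref{lem:gadget}(a), for each $i$ some $K\in\Kcal$ satisfies $\kappa N(K)^\top DN(K)\prec Z(\one_i)$. By \eqref{eq:kappaF}, we can fix $\gamma$ so large that $(\gamma,Z(a))\in\kappa\Fcal$ whenever $a\geq\one_i$ for some $i$.

On the other hand, $(Z^{-1}+\gamma^{-1}I)^{-1}\prec Z$ for $Z\succ0$. Lemma~\ref{lem:embed} with $\kappa=1$ and Lemma~\ref{lem:gadget}(b) therefore show that $(\gamma,Z(a^\sigma))\notin\Fcal$ for every $\sigma$.

If $\Phi$ were a $(d,\ell,\kappa)$-elimination, the affine map $(a,z)\mapsto\Phi(\gamma,Z(a),z)$ would contradict Theorem~\ref{thm:small}.
\end{pf}

Fix the plant and a subspace $\Scal$ that is not centralised. Theorem~\ref{thm:main} has three consequences as $T$ grows. First, for fixed $\ell$ and polynomial $d$, the worst-case loss over all costs is $\Omega(T/\log^2T)$, so the trace relaxation in (ii) is optimal up to the logarithmic factor. Second, a bounded loss for all costs, with fixed $\ell$, requires $d\geq\exp(\Omega(\sqrt T))$. Third, for any positive definite cost, including $J_x=I$ and $J_u=I$, an exact description of polynomial size needs $\Omega(T^{1/4}/\sqrt{\log T})$ auxiliary variables.

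\begin{rem}
The constant $c$ is small, so these bounds are asymptotic in nature. Also, a large loss cannot in general be obtained with a well-conditioned cost. Suppose $\Scal$ is a sparsity pattern, and let $N_i(K)$ collect the rows of $N(K)$ that belong to actuator $i$. The conditions
\[
n_u\lambda_{\max}(D)N_i(K)^\top N_i(K)\prec(Z^{-1}+\gamma^{-1}I)^{-1}
\]
for $i=1,\ldots,n_u$ are LMIs of the form \eqref{eq:lmi} in separate triangular variables. Eliminating each variable gives a loss of at most $n_u\lambda_{\max}(D)/\lambda_{\min}(D)$.
\end{rem}

\section{EXAMPLES}
Consider a scalar time-invariant controller with $T=2$, and restrict $P$ to a plane:
\[
K=\begin{pmatrix}k_0&0\\k_1&k_0\end{pmatrix},\quad P_{11}=I,\quad P_{12}=\diag(0,1),
\]
and $P_{22}=\diag(p_1,p_2)$. Feasibility requires $k_0^2<p_1$ and $(1+k_0)^2<p_2$, and these conditions suffice if $k_1=0$. Hence $P\in\Ccal$ if and only if $p_1,p_2>0$ and $\sqrt{p_1}+\sqrt{p_2}>1$. The parabola $(s^2,(1-s)^2)$ bounds this set for $s\in[0,1]$ and lies inside it for $s<0$. Even this gain cannot be eliminated.

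Table~\ref{tab:1} applies Theorem~\ref{thm:exact} to common constraints. In the first two rows, the column supports are nested. Each of the others has a compression equal to the Toeplitz space above or to the diagonal $2\times2$ matrices, and is therefore not triangular by (T1). The last row shows that a spatially triangular structure ceases to be triangular when combined with causality. This is consistent with \citep{Sch13}, whose LMIs retain auxiliary matrix variables.

\begin{table}[h]
\scriptsize
\centering
\caption{Exact Elimination with $\ell=0$ under Assumption~\ref{ass:plant}}
\label{tab:1}
\begin{tabular}{lc}
\toprule
Constraint in addition to causality & Eliminable\\
\midrule
None & Yes\\
A fixed delay for each sensor and each actuator & Yes\\
Time invariance, $T\geq2$ & No\\
Memory of $q$ past steps, $T\geq q+2$ & No\\
Two controllers, with delayed or no sharing & No\\
Two controllers, with one-way sharing, $T\geq2$ & No\\
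\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}
A linearly structured matrix variable admits a Projection Lemma exactly when its structure is triangular. In DRRO control, this criterion decides exact gain elimination for every plant with independent inputs and a positive definite state cost. For a fixed spatial structure that is not centralised, an elimination of polynomial size with boundedly many auxiliary variables loses a factor nearly linear in the horizon for some cost. It remains open how many auxiliary variables an exact description of polynomial size needs. The lower bound obtained here is about $T^{1/4}$, whereas retaining the gain uses of the order of $T^2$.

\begin{thebibliography}{99}

\bibitem[Andradas et~al.(1996)]{ABR96}
C.~Andradas, L.~Br\"ocker, and J.M.~Ruiz. \emph{Constructible Sets in Real Geometry}. Springer, 1996.

\bibitem[Arveson(1975)]{Arv75}
W.~Arveson. Interpolation problems in nest algebras. \emph{J. Funct. Anal.}, 20, 1975.

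\bibitem[arXiv:2612.42821(2027)]{Obs27}
When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. Preprint, arXiv:2612.42821, 2027.

\bibitem[Davidson and Levene(2006)]{DL06}
K.R.~Davidson and R.H.~Levene. 1-hyperreflexivity and complete hyperreflexivity. \emph{J. Funct. Anal.}, 235, 2006.

\bibitem[Drusvyatskiy et~al.(2015)]{DPW15}
D.~Drusvyatskiy, G.~Pataki, and H.~Wolkowicz. Coordinate shadows of semidefinite and Euclidean distance matrices. \emph{SIAM J. Optim.}, 25, 2015.

\bibitem[Gahinet and Apkarian(1994)]{GA94}
P.~Gahinet and P.~Apkarian. A linear matrix inequality approach to $H_\infty$ control. \emph{Int. J. Robust Nonlinear Control}, 4, 1994.

\bibitem[Grone et~al.(1984)]{GJSW84}
R.~Grone, C.R.~Johnson, E.M.~S\'a, and H.~Wolkowicz. Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra Appl.}, 58, 1984.

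\bibitem[Hajar et~al.(2023)]{HKH23}
J.~Hajar, T.~Kargin, and B.~Hassibi. Wasserstein distributionally robust regret-optimal control under partial observability. In \emph{Allerton Conference}, 2023.

\bibitem[Helton and Vinnikov(2007)]{HV07}
J.W.~Helton and V.~Vinnikov. Linear matrix inequality representation of sets. \emph{Comm. Pure Appl. Math.}, 60, 2007.

\bibitem[Iwasaki and Skelton(1994)]{IS94}
T.~Iwasaki and R.E.~Skelton. All controllers for the general $H_\infty$ control problem: LMI existence conditions and state space formulas. \emph{Automatica}, 30, 1994.

\bibitem[Kargin et~al.(2024)]{KHMH24}
T.~Kargin, J.~Hajar, V.~Malik, and B.~Hassibi. Infinite-horizon distributionally robust regret-optimal control. In \emph{ICML}, 2024.

\bibitem[Lee et~al.(2015)]{LRS15}
J.R.~Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{STOC}, 2015.

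\bibitem[Lieb and Ruskai(1973)]{LR73}
E.H.~Lieb and M.B.~Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. \emph{J. Math. Phys.}, 14, 1973.

\bibitem[Megretski(2013)]{Meg13}
A.~Megretski. H-infinity optimal decentralized matching model is not always rational. arXiv:1305.5856, 2013.

\bibitem[Nayak(1999)]{Nay99}
A.~Nayak. Optimal lower bounds for quantum automata and random access codes. In \emph{FOCS}, 1999.

\bibitem[Ramana and Goldman(1995)]{RG95}
M.~Ramana and A.J.~Goldman. Some geometric results in semidefinite programming. \emph{J. Global Optim.}, 7, 1995.

\bibitem[Rotkowitz and Lall(2006)]{RL06}
M.~Rotkowitz and S.~Lall. A characterization of convex problems in decentralized control. \emph{IEEE Trans. Automat. Control}, 51, 2006.

\bibitem[Scherer(1995)]{Sch95}
C.W.~Scherer. A complete algebraic solvability test for the nonstrict Lyapunov inequality. \emph{Systems Control Lett.}, 25, 1995.

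\bibitem[Scherer(2013)]{Sch13}
C.W.~Scherer. Structured $H_\infty$-optimal control for nested interconnections: A state-space solution. \emph{Systems Control Lett.}, 62, 2013.

\bibitem[Taha et~al.(2023)]{TYB23}
F.~Al~Taha, S.~Yan, and E.~Bitar. A distributionally robust approach to regret optimal control using the Wasserstein distance. In \emph{IEEE CDC}, 2023.

\bibitem[Tanigawa(2017)]{Tan17}
S.~Tanigawa. Singularity degree of the positive semidefinite matrix completion problem. \emph{SIAM J. Optim.}, 27, 2017.

\bibitem[Yan and Scherer(2025)]{YS25}
S.~Yan and C.W.~Scherer. Distributional robustness in output feedback regret-optimal control. arXiv preprint, 2025.

\end{thebibliography}

\end{document}
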